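# ESCAPE RATES OF A SHRINKING PROJECTION ALGORITHM FOR INCONSISTENT SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast Dadashi's shrinking projection algorithm diverges when the split feasibility problem has no least-squares solution. We assume a uniformly convex target space with Lipschitz duality mapping, an explicit bound on the step size, and square-summable anchor errors. We prove that if the CQ algorithm escapes to infinity like $n^\nu$, then the shrinking projection algorithm escapes at an order between $n^{\nu/2}$ and $n^\nu$. For $0<\nu<1/2$, both orders occur with a fixed anchor and constant parameters, the slower one in $\ell_2$. A polynomial loss also occurs in fixed finite dimension: for $d\ge5$ and $0<\nu<1/4$, we construct problems in $\mathbb R^d$ with escape order $n^{\nu/\theta}$, where $\theta\ge\max\{7/6,\,2-60/d\}$.

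**Keywords.** Inconsistent split feasibility problem; Rate of divergence; Shrinking projection algorithm.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 90C25.

## 1. INTRODUCTION

Let $T$ be a bounded linear operator from a real Hilbert space $H$ into a real Banach space $X$, and let $C\subset H$ and $D\subset X$ be nonempty, closed and convex. The split feasibility problem, which goes back to Censor and Elfving [1], asks for a point of $C\cap T^{-1}D$. The basic method is Byrne's CQ algorithm [2], which in general converges only weakly. The shrinking projection method of Takahashi, Takeuchi and Kubota [3] obtains strong convergence by storing one half-space per step and projecting an anchor onto the intersection of all of them. Building on [4], Dadashi proved the following theorem.

**Theorem 1.1.** [5] *Let $X$ be uniformly convex and smooth, with duality mapping $J_X$. Take $C_1=C$, $x_1\in H$ and anchors $u_n\to u$, and put*

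$$\begin{cases} z_n=P_C\big(x_n-rT^*J_X(Tx_n-P_DTx_n)\big),\\ y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\ C_{n+1}=\{z\in C_n:\langle y_n-z,x_n-y_n\rangle\ge0\},\\ x_{n+1}=P_{C_{n+1}}u_{n+1},\end{cases}\tag{1.1}$$

*where $0<\|T\|/2\le\alpha_n\le a<1$ and $0<r<1$. If $C\cap T^{-1}D\ne\emptyset$, then $x_n\to P_{C\cap T^{-1}D}u$.*

Without a solution, the qualitative behavior of such methods is known. Their iterates cease to be defined or become unbounded if the underlying mapping has no fixed point; see [6, 7] and, closest to our setting, Aoyama, Kohsaka and Takahashi [8]. Unbounded orbits of Picard iterations have been studied since Pazy [9], and inconsistent problems remain an active subject for splitting methods [10]. Pang [11] gave lower bounds for Haugazeau's method, which retains only two half-spaces. We know of no divergence rate for a method that retains them all.

In this paper, we ask how fast (1.1) escapes to infinity. One might expect the stored half-spaces to make it at least as fast as the CQ algorithm, certainly in finite dimension. Under assumption (2.1) below, and with square-summable anchor errors, we show that it is never faster by more than a constant factor. We also show that it may need the square of the number of steps in $\ell_2$, and nearly the square in $\mathbb R^d$ for large fixed $d$. A polynomial loss occurs already in $\mathbb R^5$. We do not determine the exact worst exponent for a given $d$.

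The main work is the finite-dimensional construction. It borrows three known ideas: many nearly independent caps on a sphere, as in Nemirovski's example for Kelley's method [12, Chapter XV]; chain functions [13]; and making an algorithm run a counter, as in lower bounds for the simplex method [14].

## 2. PRELIMINARIES

Throughout, $T\neq0$, and $X$ is uniformly convex and smooth with $J_X$ Lipschitz of constant $\mu_X$. This includes $L_p$ for $2\le p<\infty$. With $L=\mu_X\|T\|^2$, we assume

$$0<rL/4<b\le\alpha_n\le a<1.\tag{2.1}$$

If $X$ is a Hilbert space, the hypotheses on the parameters in Theorem 1.1 imply (2.1) with $b=\|T\|/2$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

Let $f(x)=\frac12\operatorname{dist}(Tx,D)^2$, and let $\Omega=\operatorname{argmin}_Cf$ be the set of least-squares solutions. The function $f$ is convex, and

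$$f(x')\le\tfrac12\|Tx'-P_DTx\|^2\le f(x)+\langle T^*J_X(Tx-P_DTx),x'-x\rangle+\tfrac L2\|x'-x\|^2.$$

Hence $\nabla f=T^*J_X(T-P_DT)$, and $\nabla f$ is $1/L$-cocoercive [15, Theorem 18.15]. With $e_n=x_n-z_n$, the half-space added at step $n$, called the *cut*, is

$$\{z:\langle e_n,x_n-z\rangle\ge(1-\alpha_n)\|e_n\|^2\}.\tag{2.2}$$

For $\tau>0$, let $p_\tau$ minimize $f+\|\cdot-u\|^2/(2\tau)$ over $C$, and put $\rho(\tau)=\|p_\tau-u\|$. The first lemma is standard.

**Lemma 2.1.** *The function $\rho$ is continuous and nondecreasing, $\rho(\tau)/\tau$ is nonincreasing, and $\rho(\tau)=o(\sqrt\tau)$. If $\Omega=\emptyset$, then $\rho(\tau)\to\infty$.*

*Proof.* The optimality conditions, monotonicity and the Cauchy–Schwarz inequality give

$$(\rho(\tau)-\rho(\tau'))(\rho(\tau)/\tau-\rho(\tau')/\tau')\le0.$$

This yields both monotonicity statements, and they imply continuity. Comparing $p_\tau$ with any fixed point of the set $C$ shows that $f(p_\tau)+\rho(\tau)^2/(2\tau)\to\inf_Cf$. The last two assertions follow, using weak compactness for the second. □

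**Lemma 2.2.** *Let $x\in H$ and $e=x-P_C(x-r\nabla f(x))$. If $p\in C$ and $-\nabla f(p)-q$ is normal to $C$ at $p$, then*

$$\langle e,x-p\rangle\ge(1-rL/4)\|e\|^2+r\langle q,p-x\rangle-r\|q\|\|e\|.$$

*Proof.* Put $z=x-e$ and $G=\nabla f(x)-\nabla f(p)$. The vector $e-r\nabla f(x)$ is normal to $C$ at $z$. Monotonicity of the normal cone gives

$$\langle e+rq,z-p\rangle\ge r\langle G,z-p\rangle\ge r\big(\|G\|^2/L-\|G\|\|e\|\big)\ge-rL\|e\|^2/4.$$

Now substitute $z=x-e$. □

We next describe a model of (1.1) for a function of the form $-s+\psi(t)$. The coordinate $s$ measures progress, and steps in $t$ only cause delay.

**Definition 2.3.** Fix $K\ge1$ and $0<\varepsilon\le1/100$. Let $\Psi$ be a finite set of affine functions on a Hilbert space $Z$, containing $0$, with gradients of norm at most $\varepsilon$. Put $\psi=\max\Psi$. A *round* is a finite string in $\Psi$ in which $0$ occurs exactly once, as the last term.

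A finite or infinite concatenation $\ell_0,\ell_1,\dots$ of rounds is a *scheme of size $\Lambda\ge1$ and tolerance $\eta\in(0,1/100]$* if the following holds. For all *depths* $\delta_k$ with

$$\big|\delta_k/(1+\|\nabla\ell_k\|^2)-1\big|\le\eta,\tag{2.3}$$

there is a *run* of points $(s_k,t_k)$, with $t_0=0$ and $s_k=\sum_{j<k,\ \ell_j=0}\delta_j$, such that the sets

$$Q_k=\{(s,t):s\ge0,\ \ s-s_j\ge\delta_j+\ell_j(t)-\ell_j(t_j)\text{ for all }j<k\}$$

satisfy:

- **(S1)** $(s_k,t_k)\in Q_k$;
- **(S2)** $\langle t_k,t-t_k\rangle\ge-\Lambda(s-s_k)$ for all $(s,t)\in Q_k$;
- **(S3)** $\ell_k=\psi$ at $t_k-\mu\nabla\ell_k$ for $0\le\mu\le K$;
- **(S4)** $\psi(t_k)\le\varepsilon$ if $k=0$ or $\ell_{k-1}=0$.

A finite run includes the point after the last term, where (S3) is void. The *trivial scheme* has $\Psi=\{0\}$ and $t_k=0$.

Note that $s\ge s_k$ on $Q_k$. Thus (S1) and (S2) give

$$(s_k,t_k)=P_{Q_k}(-R,0)\quad\text{for every }R\ge\Lambda.\tag{2.4}$$

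In particular, each point depends only on the earlier depths. Since $\ell_j(0)\le\varepsilon$ and $\ell_j(t_j)\ge0$, we have $(s_k+2,0)\in Q_k$. By (S2),

$$\|t_k\|^2\le2\Lambda,\qquad\psi(t_k)\le\varepsilon(1+\|t_k\|)\le\sqrt\Lambda.\tag{2.5}$$

We may always increase the size or add unused coordinates.

The next lemma makes every round of a new scheme repeat a whole run of an old one. The cuts left by one repetition would obstruct the next, so the repetitions take turns among many directions $\omega_i$. The index $i$ is passed from round to round in the offset of a single cut.

**Lemma 2.4.** *Let $m,A\ge1$ be integers. Suppose that $\ell'_0,\dots,\ell'_{N-1}$ is a scheme in $V$ for $(K,\varepsilon/2)$, with $A$ rounds, size $\Lambda'$ and tolerance $\eta'$. Suppose that $\psi'=\max\Psi'\le A$ along all its runs. Then there is an infinite scheme in $\mathbb R^{m+3}\times V$ for $(K,\varepsilon)$, whose rounds have $N+4$ or $N+5$ terms, with*

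$$\text{size }4c_2\Gamma(\Gamma+\Lambda'),\qquad\text{tolerance }\min\{\eta',10^{-5}/\Gamma\},\qquad\text{where }\Gamma=c_1A^{1+2/m}.$$

*The constants $c_1,c_2$ depend only on $m,K,\varepsilon$.*

*Proof.* **Step 1. The functions.** Put $\lambda=\varepsilon/4$ and $\beta=A/\Gamma$. For large $c_1$ we have $1/\Gamma\le\beta\le\lambda^2/100$, and there are unit vectors $\omega_0,\dots,\omega_{4A-1}\in\mathbb R^{m+1}$ with

$$\tfrac12\le\langle\omega_i,\omega_j\rangle\le1-10\beta\quad(i\ne j),\qquad\langle\omega_i,\omega_j\rangle\le0.9\quad(i-j\text{ odd}).$$

Indeed, take two caps of radius $5^\circ$ with centers $45^\circ$ apart, one for each parity. Each contains $2A$ points at mutual distances $\gtrsim A^{-1/m}$. Let

$$\lambda_i=\lambda+i/(16\Gamma)\in[\lambda,\lambda+\beta/4]\qquad(0\le i<4A),$$

and extend $\omega_i,\lambda_i$ with period $4A$.

Put $B^2=c_2\Gamma(\Gamma+\Lambda')$ and $\kappa=1+2\Gamma^2/B^2$, with $c_2$ large, so that in particular $\kappa\le1.01$. Write points as

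$$t=(B\xi_0,B\xi_1,Bw,\sqrt\kappa\,v),\qquad w\in\mathbb R^{m+1},\ v\in V,$$

and read the index of $\xi$ modulo 2. The set $\Psi$ consists of the *shallow* functions

$$0,\qquad I=2\lambda-\xi_0/\lambda_0,\qquad G_i=2\lambda+\lambda_i\xi_i-\lambda_i^2/2-\langle\omega_i,w\rangle,$$
$$W_i=3\lambda+\langle\omega_i,w\rangle-1-\xi_{i+1}/\lambda_{i+1},\qquad M_i=\lambda+\beta/2-\xi_{i+1},$$

and the *steep* functions

$$S_{i,\ell'}=U_i+\kappa\big(A-\tfrac12+\ell'(v)\big)\quad(\ell'\in\Psi'),\qquad U_i=\Gamma\big(\langle\omega_i,w\rangle-1-\xi_i+\lambda_i\big).$$

Round $i\geq0$ is the string

$$G_i,\ S_{i,\ell'_0},\dots,S_{i,\ell'_{N-1}},\ W_i,\ M_i,\ 0,$$

with $I$ inserted at the beginning of round 0. Informally, $G_i$ reads the index, $W_i$ writes the next one, and $M_i$ stores it.

Shallow gradients have norm at most $2/(\lambda B)$, while

$$1+\|\nabla S_{i,\ell'}\|^2=\kappa(1+\|\nabla\ell'\|^2).\tag{2.6}$$

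For large $c_2$, all gradients therefore have norm at most $\varepsilon$, and all shallow depths are within $10^{-4}/\Gamma$ of 1.

**Step 2. The run.** Fix round $i$, and let $\bar s$ be the common value of $s_k$ in this round. By (2.6), its steep depths divided by $\kappa$ satisfy (2.3) for the old scheme. Let $(s'_l,v_l)$, $0\le l\le N$, be the resulting run, and put

$$y_l=\frac{\kappa s'_l}{\Gamma(1-\lambda_i)}.$$

Then $s'_l\le A-1+10^{-5}$ for $l<N$, $|s'_N-A|\le10^{-5}$, and $0.9\beta\le y_N\le1.1\beta$. Write $\delta_G,\delta_W,\delta_M$ for the depths of $G_i,W_i,M_i$. The term $I$ is used at the origin, and the other points are given in Table 1.

**Table 1.** The points of round $i$.

| Stage | Term | $\xi_i$ | $\xi_{i+1}$ | $w$ | $v$ |
|---|---|---|---|---|---|
| (a) | $G_i$ | $\bar\xi$ | $\zeta$ | $0$ | $0$ |
| (b), $l<N$ | $S_{i,\ell'_l}$ | $\bar\xi+y_l$ | $\zeta$ | $(\delta_G+\lambda_iy_l)\omega_i$ | $v_l$ |
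| (c) | $W_i$ | $\bar\xi+y_N$ | $\zeta$ | $(\delta_G+\lambda_iy_N)\omega_i$ | $v_N$ |
| (d) | $M_i$ | as in (c) | $\zeta+\lambda_{i+1}\delta_W$ | as in (c) | $v_N$ |
| (e) | $0$ | as in (c) | $\zeta+\lambda_{i+1}\delta_W+\delta_M$ | as in (c) | $v_N$ |

For $i=0$, we take $\bar\xi=\lambda_0\delta_0$. For $i\ge1$, $\bar\xi$ is the last value of $\xi_i$ in the preceding round minus the last depth of that round. We take $\zeta=0$, except that $\zeta=\lambda_0\max\{\delta_0-\bar s,0\}$ in round 1. In all cases,

$$|\bar\xi-\lambda_i|\le10^{-3}/\Gamma,\qquad0\le\zeta\le10^{-3}/\Gamma.\tag{2.7}$$

**Step 3. Proof of (S3) and (S4).** At the origin and at (a), all $U_j\le-9A$. At (b)–(e), with $l=N$ from (c) onward,

$$|U_i+\kappa s'_l|\le0.002,\qquad U_j\le-9A\quad(j\not\equiv i\bmod4A).$$

For $j-i$ even, the second bound follows from

$$U_j=U_i-\Gamma\|w\|(1-\langle\omega_i,\omega_j\rangle)+\Gamma(\lambda_j-\lambda_i).$$

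For $j-i$ odd, we have $U_j\le-\Gamma/20$.

It follows that, throughout the round, steep functions with index $j\not\equiv i$ are at most $-6$, and those with index $i$ are at most $2.1A$. Outside (b), all steep functions are at most $-0.4$, since $\psi'(v_N)\le\varepsilon$. At (b), we have $U_i+\kappa(A-\frac12)\ge0.49$.

All shallow functions are at most $4\lambda$ throughout. Substitution gives the following finer bounds.

- At the origin, $I=2\lambda$, $G_j\le2\lambda-\lambda^2/3$, $W_j\le-0.8$ and $M_j\le1.1\lambda$.
- At (a), $G_i\ge2\lambda+\lambda^2/3$, $I\le2\lambda$, $W_j\le-0.8$ and $M_j\le1.1\lambda$. For $j-i$ odd, $G_j\le2\lambda-\lambda^2/3$. For $j-i$ even and $j\not\equiv i$, (2.7) gives
$$G_i-G_j=(\lambda_i-\lambda_j)\big(\bar\xi-\tfrac12(\lambda_i+\lambda_j)\big)\ge\Gamma^{-2}/600.$$
- At (b) and (c), $W_i\ge2.5\lambda$, $I\le2\lambda$, $G_j\le-0.4$ and $M_j\le1.1\lambda$. Also $W_j\le W_i-\beta$ for $j\not\equiv i$, and $W_j\le-0.8$ for $j-i$ odd.
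- At (d) and (e), $I,W_j\le-0.8$, $G_j\le-0.4$ and $M_{i+1}\le-\beta/5$. Moreover, $M_i\ge\beta/5$ at (d), and $M_i\le-0.9$ at (e).

Thus a shallow term exceeds, at its own point, every other shallow function by at least $\Gamma^{-2}/600$, and every steep function by at least $0.4$. The shift in (S3) changes these functions by at most $4K/(\lambda B)^2$ and $2K/(\lambda B)$, respectively. So (S3) holds for shallow terms when $c_2$ is large.

For a steep term, the shift replaces $v_l$ by $v_l-\mu\nabla\ell'_l$, where $\ell'_l=\psi'\ge0$. For large $c_2$, it changes each $U_j$ and each shallow function by less than $0.01$. Hence $U_i$ remains the largest of the $U_j$, and $S_{i,\ell'_l}\ge0.48$ remains maximal. This proves (S3). Property (S4) follows from $4\lambda=\varepsilon$.

**Step 4. Proof of (S1).** At height $\bar s$, the cut of $M_{i-1}$, or of $I$ when $i=0$, says exactly that $\xi_i\ge\bar\xi$. In round 1, the cut of $I$ follows from $\xi_0\ge\zeta$. These conditions hold in Table 1.

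The cuts of $G_i,W_i,M_i$ hold at all later points of the round by substitution. Its steep cuts reduce to (S1) for the old scheme. Cuts of the zero function hold by the definition of $\bar s$.

For the remaining cuts from earlier rounds, recall that $\ell_j(t_j)\ge0$.

- Shallow cuts at least two rounds old hold because their functions are at most $4\lambda$.
- The cuts of $G_{i-1}$ and $W_{i-1}$ hold because, by Step 3, these functions are now at least $\lambda^2/2$ below their values when the cuts were made. This exceeds the difference between any two shallow depths.
- Steep cuts with index $j\not\equiv i$ hold because their functions are at most $-6$.
- Steep cuts with index $j\equiv i$ are at least $4A$ rounds old, and $1.1+2.1A\le0.99\cdot4A$.

**Step 5. Proof of (S2).** Let $(s,t)\in Q_k$, and put

$$\Delta=s-\bar s\ge0,\qquad y=\xi_i-\bar\xi,\qquad z=\langle\omega_i,w\rangle-\delta_G.$$

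There is nothing to prove at the origin. At later points, the cut defining $\bar\xi$ gives $y\ge-\Delta$. If $\zeta>0$, the cut of $I$ gives $\xi_{i+1}-\zeta\ge-\Delta$. This proves (S2) at (a).

From (b) onward, the cut of $G_i$ gives $z\ge\lambda_iy-\Delta$. Put

$$s'=\max\{0,(\Delta+\Gamma(y-z))/\kappa\}.$$

The steep cuts of the round imply $(s',v)\in Q'_l$. Therefore $s'\ge s'_l$ and $\langle v_l,v-v_l\rangle\ge-\Lambda'(s'-s'_l)$. Whether $s'$ vanishes or not, the inequalities for $y$ and $z$ give

$$y\ge\frac{\kappa s'}{\Gamma(1-\lambda_i)}-2\Delta.$$

Consequently,

$$y-y_l\ge(s'-s'_l)/\Gamma-2\Delta,\qquad z-\lambda_iy_l\ge-2\Delta.$$

At (d) and (e), the cuts of $W_i$ and $M_i$, respectively, now show that $\xi_{i+1}$ is at least its value in Table 1 minus $\Delta$. Summing over the coordinates,

$$\langle t_k,t-t_k\rangle\ge\Big(\frac{\lambda B^2}{2\Gamma}-\kappa\Lambda'\Big)(s'-s'_l)-4B^2\Delta\ge-4B^2\Delta,$$

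provided $c_2\ge4/\lambda$. □

**Lemma 2.5.** *Fix $K$ and $\varepsilon$. For all large $\Lambda$, there are infinite schemes of size $\Lambda$ as follows:*

*(i) in $\ell_2$, with tolerance $\gtrsim1$ and rounds of length $\asymp\Lambda$;*

*(ii) in $\mathbb R^{d-1}$, $d\ge5$, with tolerance $\gtrsim\Lambda^{-1/2}$ and rounds of length $\asymp\Lambda^{\theta_d-1}$, where $\theta_d\ge\max\{7/6,2-60/d\}$ depends only on $d$.*

*Proof.* (i) On $\mathbb R^N$, write $t=Bv$ and consider the single round

$$\ell_0=\varepsilon/4-v_1,\qquad\ell_j=\varepsilon/4+\tfrac12(v_j-1)-v_{j+1}\quad(1\le j<N),\qquad\ell_N=0.$$

Choose $B$ large and the tolerance small, independently of $N$. The run is $v=(\delta_0,\dots,\delta_{k-1},0,\dots,0)$ for $k\le N$, followed by $v=(\max\{\delta_0-\delta_N,0\},0,\dots,0)$.

At the $k$th point, $k\le N$, a nonzero $\ell_j$ is close to $\varepsilon/4$ if $j=k$ and is below $-0.4$ otherwise. This gives (S3), and (S1) and (S4) follow by substitution. For $k\le N$, induction on $j$ gives $v_j-\delta_{j-1}\ge-2s$ on $Q_k$ for $1\le j\le k$. Hence (S2) holds with size $3B^2N$. At the last point it follows from the first cut. Now apply Lemma 2.4 with $A=m=1$.

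(ii) Suppose that a space carries schemes of all large sizes $\Lambda'$, with tolerance $\gtrsim\Lambda'^{-1/2}$ and rounds of length $\asymp\Lambda'^{\,\chi}$. Take $m\ge2$ and $\Lambda'=A^{1+2/m}$. By (2.5), Lemma 2.4 applies to the first $A$ rounds. It gives size $\asymp\Gamma^2$, tolerance $\gtrsim\Gamma^{-1}$ and rounds of length $\asymp\Gamma^{\chi+m/(m+2)}$. So adding $m+3$ dimensions replaces

$$1-\chi\quad\text{by}\quad\tfrac12(1-\chi)+\frac1{m+2}.$$

Start from the trivial scheme in dimension zero, with $\chi=0$. For this scheme $m=1$ is also allowed, and it gives $\chi=1/6$ in $\mathbb R^4$.

Alternatively, apply the step with $m_j=\lceil2^{J-j/2}\rceil$ for $j=J,J-1,\dots,1$. The final dimension is at most $5\cdot2^J-1$, and

$$1-\chi=2^{-J}+\sum_{j=1}^J\frac{2^{1-j}}{m_j+2}\le6\cdot2^{-J}.$$

For $d\ge10$, choose $d/10<2^J\le d/5$ and use the better of the two constructions. For $5\le d<10$, use the first. □

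## 3. MAIN RESULTS

We first bound the iterates on every problem, and then construct problems on which the bounds are attained. The qualitative part of the next theorem follows the pattern of [6, 8]; its new content is (3.1).

**Theorem 3.1.** *Assume (2.1) and $u_n\to u$. Then (1.1) is well defined. If $\Omega\ne\emptyset$, then $x_n\to P_\Omega u$. If $\Omega=\emptyset$, then $\|x_n\|\to\infty$ and, for all large $n$,*

$$\frac12\,\rho\Big(\frac{(1-a)r}{2}\sqrt n\Big)-E_n\ \le\ \|x_n-u\|\ \le\ 2\rho\Big(\frac{rn}{4b-rL}\Big)+E_n,\tag{3.1}$$

*where $E_n^2=\|x_1-u\|^2+\sum_{k=2}^n\|u_k-u\|^2$. In particular, $\|x_n\|=o(\sqrt n)$.*

*Proof.* Put $c=r/(4b-rL)$. By Lemma 2.2 with $q=0$, every point of $\Omega$ satisfies every cut. With $p=p_\tau$, $q=(p_\tau-u)/\tau$ and $g=\rho(\tau)/\tau$, the same lemma gives

$$\langle e_k,x_k-p_\tau\rangle\ge(1-rL/4)\|e_k\|^2+rg\big(\rho(\tau)-\|x_k-u\|-\|e_k\|\big).\tag{3.2}$$

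Since $(b-rL/4)\|e_k\|^2-rg\|e_k\|\ge-rcg^2$, we conclude that

$$\|x_k-u\|\le\rho(\tau)(1-c/\tau)\quad\Longrightarrow\quad p_\tau\text{ satisfies the }k\text{th cut}.\tag{3.3}$$

Together with Lemma 2.1, this shows that every $C_n$ is nonempty.

Let $w_n=P_{C_n}u$. For $k\ge n\ge2$,

$$\|w_k-w_n\|^2\le\|w_k-u\|^2-\|w_n-u\|^2,\qquad\|x_n-w_n\|\le\|u_n-u\|.\tag{3.4}$$

So either $\|x_n\|\to\infty$, or $x_n\to w=P_{\bigcap C_n}u$. In the latter case, (2.2) gives $(1-a)\|e_n\|\le\|x_n-w\|\to0$, and hence $w\in\Omega$. Since $\Omega\subset\bigcap C_n$, the qualitative assertions follow.

Now let $\Omega=\emptyset$. For $p\in C_k$ and $k\ge2$, the inequality $\langle x_k-u_k,p-x_k\rangle\ge0$ implies

$$\|x_k-u\|^2\le\|p-u\|^2+\|u_k-u\|^2.$$

Fix $\tau$, and put $B_n=\rho(\tau)+ncg+E_n$. We claim that $\|x_n-u\|\le B_n$. This is clear for $n=1$. If it holds up to $n$, choose $\tau'\ge\tau$ with $\rho(\tau')=B_n+cg$. Then $\rho(\tau')(1-c/\tau')\ge B_n$ by Lemma 2.1, so $p_{\tau'}\in C_{n+1}$ by (3.3). Hence

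$$\|x_{n+1}-u\|^2\le(B_n+cg)^2+\|u_{n+1}-u\|^2\le B_{n+1}^2.$$

Taking $\tau=cn$ proves the upper bound. It is $o(\sqrt n)$ by Lemma 2.1 and because $u_n\to u$.

For the lower bound, suppose that $\|x_n-u\|+E_n<\rho(\tau)/2$. By (3.4), $\|x_k-u\|<\rho(\tau)/2$ for $2\le k\le n$. Thus (3.2) gives $\|e_k\|\ge r\rho(\tau)/(3\tau+2r)$. On the other hand,

$$(1-a)\|e_k\|\le\|x_k-w_{k+1}\|\le\|u_k-u\|+\|w_{k+1}-w_k\|.$$

By (3.4), the Euclidean norm of the right side over $2\le k<n$ is at most $E_n+\|w_n-u\|<\rho(\tau)/2$. Hence $2(1-a)r\sqrt{n-2}<3\tau+2r$. This fails for $\tau=(1-a)r\sqrt n/2$ and large $n$. □

**Theorem 3.2.** *Fix $0<r<1$ and $1/2\le\alpha<1$. Consider any of the following cases:*

*(i) $H=\mathbb R$, $\theta=1$ and $0<\nu<1/2$;*

*(ii) $H=\ell_2$, $\theta=2$ and $0<\nu<1/2$;*

*(iii) $H=\mathbb R^d$ with $d\ge5$, $\theta=\theta_d\ge\max\{7/6,2-60/d\}$ as in Lemma 2.5, and $0<\nu<1/4$.*

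*Let $C=H$, let $X$ be the Hilbert space $H\times\mathbb R$, and let $Tx=(x,0)$. There is a closed convex set $D\subset X$, at positive distance from $TH$, such that (1.1) with $\alpha_n=\alpha$ and $x_1=u_n=0$ satisfies*

$$\rho(\tau)\asymp\tau^\nu\quad(\tau\to\infty),\qquad\|x_n\|\asymp n^{\nu/\theta}\quad(n\to\infty).$$

*Proof.* Write $H=\mathbb R\times Z$, and put

$$\gamma=r(1-\alpha),\qquad q=1-\gamma/10,\qquad K=2/\gamma,\qquad\varepsilon=\gamma/100.$$

The set $D$ will be the epigraph of a positive continuous convex function $h$. For an affine function $\varphi\le h$ and $x\in H$, put

$$\pi=\frac{\varphi(x)}{1+\|\nabla\varphi\|^2},\qquad\hat x=x-\pi\nabla\varphi.$$

Then $\varphi(\hat x)=\pi$. If

$$h(\hat x)=\varphi(\hat x),\tag{3.5}$$

then $P_DTx=(\hat x,\pi)$ and $\nabla f(x)=\pi\nabla\varphi$, and the cut at $x$ is

$$\{z:\varphi(x)-\varphi(z)\ge\gamma\pi\|\nabla\varphi\|^2\}.\tag{3.6}$$

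We construct points with associated affine functions, check that the cuts (3.6) generate these points, and then verify (3.5).

**Step 1. Construction.** Let $g_i=g_0q^i$ and $\tau_i=g_i^{-1/(1-\nu)}$. Then $g_i\tau_i=\tau_i^\nu$ and $g_i^2\tau_i=\tau_i^{2\nu-1}$. In Steps 1–3, $o(1)$ refers to $g_0\to0$ and is uniform in all indices.

The points are arranged in blocks $i=0,1,\dots$. Block $i$ consists of $\lceil\tau_i\rceil$ rounds of a scheme with functions $\Psi_i$ and maximum $\psi_i$. For even $i$, and always in case (i), use the trivial scheme. Otherwise use the scheme of size $\tau_{i-1}/2$ from Lemma 2.5.

Let $R_i$ be the first coordinate reached when block $i$ begins, with $R_0=0$. Put $F_0(s)=1-g_0s$ and $\sigma_0=-\infty$. For $i\ge1$, let $F_i$ be the affine function of slope $-g_i$ that agrees with $F_{i-1}$ at

$$\sigma_i=R_i+(1-\gamma/2)g_i.$$

Define

$$d_i=\gamma g_iF_i(R_i),\qquad\varphi_{i,\ell}(s,t)=F_i(s)+g_id_i\,\ell(t/d_i)\quad(\ell\in\Psi_i).$$

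The $k$th point of block $i$ is $(R_i+d_is_k,d_it_k)$, and its associated function is $\varphi_{i,\ell_k}$. There is one exception: the first point of an even block $i\ge2$ keeps the $Z$-coordinate with which the preceding run ends. This does not affect its cut, since $\varphi_{i,0}$ does not depend on $t$.

In the coordinates of the scheme, (3.6) is exactly the cut in Definition 2.3, with

$$\delta_k=\frac{\pi}{F_i(R_i)}\,(1+\|\nabla\ell_k\|^2).$$

We check (2.3) inductively. If the earlier depths satisfy it, then (2.5) gives

$$F_i(R_i)=1+O\Big(\sum_j\tau_j^{2\nu-1}\Big)=1+o(1),\qquad\frac{\pi}{F_i(R_i)}=1+O(\tau_i^{2\nu-1}).$$

For small $g_0$, the last error is within the tolerance. In case (iii) this uses $\nu<1/4$. The construction is therefore well defined. Moreover, $R_{i+1}-R_i\asymp\tau_i^\nu$, so all blocks become long as $g_0\to0$. By (2.5), all $Z$-coordinates have norm $O(g_i\sqrt{\tau_i})=o(1)$.

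**Step 2. Each point is the required projection.** The cuts of an even block $j$ amount to $s\ge R_{j+1}$. A cut of an odd block $j$ has the form

$$s\ge c+\langle\nabla\ell,t\rangle,\qquad c\le R_{j+1}+d_j/10,$$

because $\delta_k+\ell_k(0)-\ell_k(t_k)\le1.03$ and the last step of the block advances by at least $0.99d_j$.

The first point of block $j+1$ satisfies this cut by (S1). The other points of that block satisfy it because $t=0$ and $s\ge R_{j+1}+0.9d_j$. All later points satisfy it because blocks are long and $\|t\|=o(1)$. Thus each point satisfies all earlier cuts.

In an odd block, $R_i/d_i\ge\tau_{i-1}/2$. By (2.4), each point of its run, including the terminal one, is the point of least norm satisfying the earlier cuts of that block and $s\ge R_i$. It is therefore the projection of $0$ onto the intersection of all earlier cuts. The same conclusion is immediate for the points $(s,0)$ produced in even blocks.

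**Step 3. Verification of (3.5).** Put

$$h=\sup_{i,\ell}\varphi_{i,\ell},\qquad F=\sup_iF_i.$$

The affine functions have bounded gradients and are bounded above at $0$, so $h$ is convex and Lipschitz. Also $h(s,t)\ge F(s)\ge1/2$ for small $g_0$. Hence $D=\operatorname{epi}h$ has positive distance from $TH$. We have $F=F_i$ on $[\sigma_i,\sigma_{i+1}]$, and

$$F(s)-F_j(s)\ge(1-q)g_j\operatorname{dist}(s,[\sigma_j,\sigma_{j+1}]).\tag{3.7}$$

Let $x$ belong to block $i$, and write $\hat x=(s,t)$. The first coordinate of $x$ lies between $R_i$ and $R_{i+1}-(1+o(1))\gamma g_i$, and $s$ exceeds it by $(1+o(1))g_i$. Since $(1-\gamma)/q<1-5\gamma/6$,

$$\sigma_i+\gamma g_i/3\le s\le\sigma_{i+1}-\gamma g_{i+1}/3.\tag{3.8}$$

In the coordinates of the scheme, the shift in $Z$ is $-\mu\nabla\ell_k$ with $\mu=\pi g_i/d_i\le K$. By (S3), the function associated with $x$ is maximal at $\hat x$ among those of block $i$. In particular, it is at least $F(s)$, which also settles the comparison with all even blocks.

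By (3.7), it remains to show, for odd $j\ne i$, that

$$d_j\psi_j(t/d_j)\le(1-q)\operatorname{dist}(s,[\sigma_j,\sigma_{j+1}]).$$

If $t=0$, or if $x$ is the first point of block $j+1$, the left side is at most $\varepsilon d_j$ by (S4). By (3.8), the right side is at least $(1-q)d_j/4>\varepsilon d_j$. In every other case, the distance is at least half the length of some block, while the left side is at most $\varepsilon(d_j+\|t\|)=o(1)$. This proves (3.5), so the constructed points are the iterates of (1.1).

**Step 4. The rates.** Fix a sufficiently small $g_0$. The numbers $\tau_i$ grow geometrically. Odd blocks contain $\asymp\tau_i^\theta$ points, and even blocks contain $\lceil\tau_i\rceil$ points. If $x_n$ lies in block $i\ge2$, then $n\asymp\tau_i^\theta$ and $\|x_n\|\asymp\tau_i^\nu$. Hence $\|x_n\|\asymp n^{\nu/\theta}$.

Finally, take an iterate $x=(s,0)$ in an even block $i\ge2$. Then

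$$\nabla f(x)=(-\pi g_i,0)=-x/\tau,\qquad\tau=s/(\pi g_i)\asymp\tau_i.$$

Thus $x=p_\tau$ and $\rho(\tau)\asymp\tau^\nu$ for these values of $\tau$. Monotonicity of $\rho$ extends the estimate to all large $\tau$. □

The two theorems have the following consequences.

**Corollary 3.3.** *In Theorem 3.1, let $\Omega=\emptyset$, $rL\le1$ and $\sum\|u_n-u\|^2<\infty$. Let $v_0=u$ and $v_{n+1}=P_C(v_n-r\nabla f(v_n))$ be the CQ iterates. Then, for large $n$,*

$$\|v_{\lceil\sqrt n\rceil}\|\lesssim\|x_n\|\lesssim\|v_n\|.$$

*For the problems of Theorem 3.2, $\|v_n\|\asymp n^\nu$, whereas $\|x_n\|\asymp n^{\nu/\theta}$.*

*Proof.* We use a discrete form of the classical comparison between gradient flows and resolvents; see [16]. Put $p=p_{rn}$. Summing the projected gradient inequality [17, Lemma 2.3] gives

$$2rn(f(v_n)-f(p))\le\|p-u\|^2-\|v_n-p\|^2.$$

Strong convexity of the problem defining $p$ gives

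$$2rn(f(v_n)-f(p))\ge\|p-u\|^2-\|v_n-u\|^2+\|v_n-p\|^2.$$

Hence $\|v_n-p\|\le\|v_n-u\|/\sqrt2$, so $\|v_n-u\|\asymp\rho(rn)$. Now apply Lemma 2.1 and Theorems 3.1 and 3.2. □

The construction also applies to convergent runs. If $\Omega\ne\emptyset$ and $x_1=u_n=u\in C$, the usual telescoping argument gives $\min_{k\le n}\|x_k-z_k\|\lesssim\operatorname{dist}(u,\Omega)\,n^{-1/2}$. This exponent is optimal in $\ell_2$, and optimal up to $O(1/d)$ in $\mathbb R^d$, even if the constant may depend on $d$.

**Corollary 3.4.** *In the setting of Theorem 3.2, there is $c>0$ such that, for every $n$, some closed convex $D$ has $0\notin\Omega\ne\emptyset$ and*

$$\min_{k\le n}\|x_k-z_k\|\ge c\,\operatorname{dist}(0,\Omega)\,n^{-1/\theta}.$$

*Proof.* Let $x_n$ lie in block $i$, and replace $h$ by $\max\{h,F(\sigma_{i+1})\}$. By (3.8), condition (3.5) is unchanged through block $i$. Thus $\|x_k-z_k\|\gtrsim g_i$ for $k\le n$, and in particular $0\notin\Omega$. The points $\hat x$ of the next even block in the original construction now belong to $\Omega$. Hence $\operatorname{dist}(0,\Omega)\lesssim\tau_i^\nu=g_i\tau_i\lesssim g_in^{1/\theta}$. □

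We close by showing that the Lipschitz assumption on $J_X$ cannot simply be omitted from Theorem 3.1.

**Example 3.5.** Let $C=H=\mathbb R$, and let $X=\mathbb R^2$ carry the $p$-norm, $1<p<2$. Take $Tx=(x,0)$ and $D=\{(0,1)\}$. Then $f(x)=\frac12(1+|x|^p)^{2/p}$, so $f'(x)/x\to\infty$ as $x\to0$. Fix constant parameters as in Theorem 1.1, and take $x_1=u_n=u>0$ small. Then $y_1<0$, $C_2=(-\infty,y_1]$ and $x_2=y_1$. Since $f'(x_2)<0$, we have $y_2>x_2$. Hence $C_3=C_2\cap[y_2,\infty)=\emptyset$, and the algorithm breaks down although $\Omega=\{0\}$.
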